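# THE DISTANCE BETWEEN MULTINOMIAL AND POISSONIAN SAMPLING OF CONCEPTS. A COMBINATORIAL VIEW

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of $n$ examples of a concept is compared with a Poissonian sample of mean size $n$. The distribution of the objects is known and finitely supported, and the worst such distribution is considered. For every class of at least three Boolean concepts and every $n$, the Le Cam distance between the two schemes is determined, up to absolute constants, by a ratio of degrees in the one-inclusion graphs of the class. For a fixed Boolean class its order is $1/n$, $1/\sqrt n$ or $1$. Among classes of VC dimension $d$, the sample size at which the distance becomes small ranges from order $d$ to order $d^2$. A second ratio determines the information gained by prolonging Poissonian sampling. For arbitrary probabilistic concepts on binary features, the schemes become equivalent at polynomial sample size if and only if the class is learnable from polynomially many examples. Three applications close the paper.

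## 1. Introduction

Alvarez, Benczúr, Castillo and Sarabia (1992) considered two ways of collecting examples of a concept. In multinomial sampling the number of examples is fixed, and in Poissonian sampling the observation time is fixed. For concepts given by a table of unknown values, they found the same estimate and the same sample bound under both schemes. We ask, for an arbitrary class, how closely the schemes agree in *every* decision problem about the concept.

This comparison goes back to Le Cam (1974), who related it to the information contained in additional observations. Mammen (1986) bounded that information under dimensionality conditions. Low and Zhou (2007) gave sufficient conditions for the equivalence of the schemes, together with counterexamples in Besov classes. Ray and Schmidt-Hieber (2018) bounded the distance for Hölder densities. Axelrod et al. (2020, 2024) studied additional observations under the name of sample amplification. They obtained a general upper bound from the $\chi^2$ estimation risk, and matching lower bounds for product models and several particular families. Bansal, Caro and Mahajan (2026) proved lower bounds for structured classes, including parities. To our knowledge, none of these results determines the distance for an arbitrary concept class.

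Here we take the distribution of objects to be known and finitely supported, and we consider the worst such distribution. For every class of at least three Boolean concepts, we show that the distance has the order $B_n/n$, where $B_n$ is an explicit combinatorial parameter (Theorem 1). It is not determined by the number of examples needed for learning. For a Boolean table with $d$ unknown entries the distance has the order $\min(1,d/n)$, while for halfspaces in $d\ge2$ dimensions it has the order $\min(1,d/\sqrt n)$. A companion parameter gives the value of additional observation time (Theorem 2).

For general probabilistic concepts we do not find the exact order. We prove, with no regularity assumption, that equivalence at polynomial sample size is the same property as learnability from polynomially many examples (Theorem 3). Running time is not considered.

## 2. Statistical view of sampling

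Let $\Omega$ be a set of objects, for instance $\{0,1\}^t$. A probabilistic concept is a function $p:\Omega\to[0,1]$. It is Boolean if its values lie in $\{0,1\}$. An example is a pair $(x,h)$, where $x$ has a finitely supported distribution $m$ and the label $h\in\{0,1\}$ equals $1$ with probability $p(x)$. As in the likelihood of [2], the unknown parameter is $p$, which belongs to a given class $\mathcal F$.

In the multinomial scheme $\mathcal M_n$ we observe $n$ independent examples. In the Poissonian scheme $\mathcal P_\tau$ their number has the Poisson law with mean $\tau$. The order of the examples carries no information. Either scheme can be split into two independent parts of the same kind.

We write $\|\cdot\|$ for total variation distance, with values in $[0,1]$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

**Definition 1.** For fixed $m$, the deficiency of a scheme $\mathcal E$ with respect to a scheme $\mathcal E'$ is

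$$D(\mathcal E,\mathcal E')=\inf_T\sup_{p\in\mathcal F}\|T\mathcal E_p-\mathcal E'_p\|,$$

where $T$ ranges over randomized transformations of samples. These may depend on $m$ and $\mathcal F$, but not on $p$. We put

$$\Delta_n(\mathcal F,m)=\max\{D(\mathcal M_n,\mathcal P_n),D(\mathcal P_n,\mathcal M_n)\},\qquad \Delta_n(\mathcal F)=\sup_m\Delta_n(\mathcal F,m).$$

Deficiencies satisfy the triangle inequality. For any loss with values in $[0,1]$, the risk of a rule based on $\mathcal E'$ can be matched by a rule based on $\mathcal E$, up to the error of $T$.

Now let $\mathcal F$ be Boolean and let $S\subset\Omega$ be finite. The restrictions of concepts to $S$ are called *patterns*, and their set is $\mathcal F|_S$. Two patterns are *neighbours*, written $u\sim v$, if they differ at exactly one object. This is the one-inclusion graph of Haussler, Littlestone and Warmuth [9]. Let $\deg_R(u)$ be the number of neighbours of $u$ in a set $R$ of patterns.

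**Definition 2.** For a Boolean class put

$$A_n=\max\frac{\sum_{u\in L}\deg_R(u)}{|R|+\sum_{u\in L}\deg_R(u)^{1/2}},\qquad B_n=\max\frac{\sum_{u\in L}\deg_R(u)^{3/2}}{|R|+\sum_{u\in L}\deg_R(u)^{1/2}}. \tag{1}$$

The maxima are over all $S$ with $|S|\le n$ and all nonempty $L,R\subset\mathcal F|_S$. The sets $L$ and $R$ may overlap.

Both parameters are nondecreasing in $n$, and both are at least $1/2$ if $|\mathcal F|\ge2$. Since degrees are at most $n$, we have $B_n\le\sqrt n\,A_n$.

For probabilistic concepts we use the notion of learnability of [2], with its bounded square loss, and count examples only.

**Definition 3.** For each $t$, let $\mathcal F_t$ be a class of probabilistic concepts on $\{0,1\}^t$. The family is *learnable* if there are a polynomial $G$ and a rule not depending on $m$ which, from $G(t,\delta^{-1},\varepsilon^{-1},\alpha^{-1})$ examples, produces $q\in\mathcal F_t$ with

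$$\Pr\big(m\{x:|q(x)-p(x)|>\delta\}\le\varepsilon\big)\ge1-\alpha$$

for every $m$ and every $p\in\mathcal F_t$. The schemes are *polynomially equivalent* for the family if there is a polynomial $G$ such that $\Delta_n(\mathcal F_t)\le\varepsilon$ for all $n\ge G(t,\varepsilon^{-1})$.

We shall need one classical kind of estimate. Its proof follows the method of Zacharovas and Hwang [17].

**Lemma 1.** *For $0<\eta\le1/2$, the $\chi^2$ divergence of $\mathrm{Bin}(N,\eta)$ with respect to $\mathrm{Poi}(N\eta)$ is at most $4\eta^2$. Hence their total variation distance is at most $\eta$.*

Put $\lambda=N\eta$. The Charlier polynomials, defined by $e^{-\lambda z}(1+z)^k=\sum_jC_j(k)z^j$, form an orthogonal basis for $\mathrm{Poi}(\lambda)$, with squared norms $\lambda^j/j!$. Their means under the binomial law are the coefficients $a_j$ of $f(z)=e^{-\lambda z}(1+\eta z)^N$. Since $a_0=1$ and $a_1=0$, Parseval's identity gives

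$$\chi^2=\sum_{j\ge2}a_j^2\,j!\,\lambda^{-j}.$$

For complex $z$ we have $|f(z)|^2\le e^{\lambda\eta|z|^2}$. Averaging over a circular complex Gaussian $z$ with $E|z|^2=1/(2\lambda\eta)$ yields $\sum_ja_j^2j!(2\lambda\eta)^{-j}\le2$. As $2\eta\le1$, it follows that $\chi^2\le(2\eta)^2$. ∎

## 3. Conversion algorithm

In this section $\mathcal F$ is Boolean and $|\mathcal F|\ge2$. To convert one kind of sample into another we must invent some labels. We therefore build a learner which reports how far each prediction can be trusted. It combines the leave-one-out method of [9] with a graded form of the abstentions of Rivest and Sloan [16].

### 3.1. Predictions with confidence

Fix $\ell\ge1$. We treat two choices of parameters together:

$$(\beta,\Gamma,k_0)=(0,\,A_\ell,\,4A_\ell^2)\qquad\text{or}\qquad(\beta,\Gamma,k_0)=(\tfrac12,\,B_\ell,\,2B_\ell). \tag{2}$$

In both cases $\Gamma k^{1/2}\le k^{1+\beta}/2$ for $k>k_0$.

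Let $|S|\le\ell$, let $R\subset\mathcal F|_S$ be nonempty, and take $L=\{u\in\mathcal F|_S:\deg_R(u)>k_0\}$. By (1) and the preceding inequality,

$$\sum_{v\in R}\ \sum_{u\in L,\ u\sim v}\deg_R(u)^\beta=\sum_{u\in L}\deg_R(u)^{1+\beta}\le2\Gamma|R|.$$

So the inner sum is at most $2\Gamma$ for some $v\in R$.

Start with $R=\mathcal F|_S$, and delete such patterns one at a time, recomputing $L$, until $R$ is empty. Just before deleting $v$, put $k(u,v)=\deg_R(u)$ for every neighbour $u$ of $v$, including those already deleted. The resulting numbers have two properties.

(a) For fixed $u$, the numbers $k(u,v)$ are distinct positive integers.

(b) For fixed $v$, the sum of $k(u,v)^\beta$ over the neighbours $u$ with $k(u,v)>k_0$ is at most $2\Gamma$.

We fix these numbers once for each $S$.

Given $\ell-1$ examples and an object $x$, let $S$ consist of $x$ and the objects of the examples. If only one pattern on $S$ agrees with the examples, predict its value $q(x)$ with confidence $k(x)=\infty$. Otherwise exactly two patterns agree with them, and these differ only at $x$. Name them $u,v$ so that $k(u,v)\ge k(v,u)$, with a fixed rule for ties. Predict $q(x)=u(x)$ with confidence $k(x)=k(u,v)$.

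Let $W=\{x:k(x)>k_0,\ q(x)\ne p(x)\}$ be the set of confident mistakes. For every $z\ge0$,

$$E\,m\{x:k(x)\le z\}\le\frac z\ell,\qquad E\sum_{x\in W}m(x)k(x)^\beta\le\frac{2\Gamma}\ell. \tag{3}$$

To see this, draw $\ell$ examples and predict each from the others. The set $S$ is the same every time. Let $u$ be the true pattern on it. Predictions of finite confidence correspond to distinct neighbours $v$ of $u$, and have confidence at least $k(u,v)$. By (a), at most $z$ of them have confidence at most $z$. A wrong prediction has confidence $k(v,u)$, so (b) bounds the total weight of the confident mistakes by $2\Gamma$. Exchangeability gives (3).

### 3.2. Multinomial and Poissonian sampling

Take the second choice in (2). Train two independent copies $(q_1,k_1)$ and $(q_2,k_2)$, and at each object follow the more confident one. In this subsection $q$, $k=\max(k_1,k_2)$ and $W$ refer to the combined rule. Put

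$$\eta=m\{x:k(x)\le k_0\},\qquad\omega(x)=m\{x':k(x')\le k(x)\}.$$

If the first copy is followed at $x$, then $\omega(x)\le m\{x':k_2(x')\le k_1(x)\}$. Given the first copy, the right side has mean at most $k_1(x)/\ell$. The same holds with the copies exchanged. Jensen's inequality and (3) give

$$E\eta\le\frac{2B_\ell}\ell,\qquad E\sum_{x\in W}m(x)\sqrt{\omega(x)}\le\frac{4B_\ell}{\ell^{3/2}}. \tag{4}$$

The next lemma lets us invent few examples where the confidence is low.

**Lemma 2.** *Let $0\le\eta\le1/2$. A set $X$ of $N$ independent uniform points in $[0,1]$ and a Poisson process $Y$ of rate $N$ on $[0,1]$ can be coupled with the following properties. They differ on $[0,\eta]$ with probability at most $\eta$. The expected number of points of $X\triangle Y$ in any interval $J\subset(\eta,1]$ is at most $3\int_J\sqrt{Ny}\,dy$.*

On $[0,\eta]$, couple the two counts by Lemma 1, and use the same points when the counts agree.

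On $(\eta,1/2]$, the counting process of $X$ is a birth process with rate

$$\lambda(y)=\frac{N-|X\cap[0,y)|}{1-y}.$$

Take an independent planar Poisson process of unit intensity above this interval. Give $Y$ the abscissae of the points below height $N$. Proceeding from left to right, give $X$ those of the points below height $\lambda(y)$. Since $\lambda(y)$ depends only on the past, the intensity of $X\triangle Y$ at $y$ is

$$E|\lambda(y)-N|\le\frac{\sqrt{Ny(1-y)}}{1-y}\le\sqrt{2Ny}.$$

On $(1/2,1]$, the number of points of $X$ is already determined. Draw the number for $Y$ independently, and take both sets as initial segments of one sequence of uniform points. The difference of the counts has mean zero and variance $3N/4$. Thus the intensity of $X\triangle Y$ is at most $\sqrt{3N}\le\sqrt{6Ny}$. ∎

We can now convert a sample which is independent of the training examples. Represent the objects by consecutive intervals of lengths $m(x)$, in increasing order of confidence. The objects with $k(x)\le k_0$ fill $[0,\eta]$, and the interval of $x$ lies in $[0,\omega(x)]$.

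Replace each sampled object by a uniform point of its interval. This gives $X$ or $Y$, according to the scheme. Draw the other set from its conditional law in Lemma 2. Keep the observed labels at the common points, and label the new points by $q$.

The output has the required law of objects. Its labels are all correct unless the two sets differ on $[0,\eta]$ or a new point falls in the interval of an object of $W$. If $\eta>1/2$, produce any output and bound the error by $2\eta$. By (4), the conversion between $\mathcal M_N$ and $\mathcal P_N$ in either direction, with the training sample retained, has error at most

$$E\Big[2\eta+3\sqrt N\sum_{x\in W}m(x)\sqrt{\omega(x)}\Big]\le\frac{4B_\ell}\ell+\frac{12\sqrt N\,B_\ell}{\ell^{3/2}}. \tag{5}$$

To supply the training examples we convert one half of the sample at a time, as in Nussbaum [14]. Put $n_1=\lfloor n/2\rfloor$, $n_2=\lceil n/2\rceil$ and $\ell=\lceil n/8\rceil$. Pass, in either direction, along

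$$\mathcal M_{n_1}\times\mathcal M_{n_2}\ \longleftrightarrow\ \mathcal M_{n_1}\times\mathcal P_{n_2}\ \longleftrightarrow\ \mathcal P_{n_1}\times\mathcal P_{n_2}.$$

At each step, train on the part which is not being changed. We need $2(\ell-1)<n/4$ examples. The multinomial part contains enough, and by Chebyshev's inequality the Poissonian part fails to do so with probability at most $8/n$. Each use of (5) costs at most $304B_\ell/n$. Since $B_\ell\ge1/2$,

$$\Delta_n(\mathcal F)\le624\,\frac{B_{\lceil n/8\rceil}}n. \tag{6}$$

### 3.3. Prolonged Poissonian sampling

Let $r\ge1$. Take the first choice in (2), with $\ell=\lceil n/8\rceil$. Split $\mathcal P_n$ into halves and train one copy of the learner on the first half. Add to the second half a Poissonian sample of objects with intensity $r\,m$ restricted to $\{k>k_0\}$, labelled by $q$.

A wrong label appears with probability at most $r\,m(W)$. With correct labels, the new second half would differ from $\mathcal P_{n/2+r}$ only in the law of the number of objects in $\{k\le k_0\}$. If $\eta$ is the mass of this set, the two Poisson means are $n\eta/2$ and $(n/2+r)\eta$.

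The Hellinger bound $\|\mathrm{Poi}(\lambda)-\mathrm{Poi}(\lambda')\|\le|\sqrt\lambda-\sqrt{\lambda'}|$ shows that this difference costs at most $r\sqrt{\eta/(2n)}$. Using (3), and allowing for too short a training sample, we obtain

$$D(\mathcal P_n,\mathcal P_{n+r})\le\frac{2rA_\ell}\ell+r\sqrt{\frac{2A_\ell^2}{n\ell}}+\frac8n\le36\,\frac{rA_n}n. \tag{7}$$

## 4. Families with equivalent schemes

We first show that, for the worst $m$, no transformation improves on (6), or on the smaller of (7) and $1$, by more than a constant factor. Until Section 4.3, $\mathcal F$ is Boolean and $|\mathcal F|\ge3$.

Take $S,L,R$ attaining one of the maxima in (1), and choose $x_0\in S$. Write $u^x$ for the pattern $u$ with its value at $x$ reversed, and put

$$S_u=\{x\in S\setminus\{x_0\}:u^x\in R\},\qquad b_u=|S_u|.$$

We may arrange that $1\le b_u\le n$ for all $u\in L$, and that the ratio in (1), computed with $b_u$ in place of $\deg_R(u)$, is at least one third of the maximum.

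Indeed, if the maximum exceeds $1$, removing from $L$ the patterns of degree at most $1$ does not decrease the ratio. After this, $b_u\ge\deg_R(u)/2$. If the maximum is at most $1$, note that among three concepts there are two which agree at some $x_0$ and differ at some $x_1$. Taking $S=\{x_0,x_1\}$, with one of the two patterns in $L$ and the other in $R$, gives the ratio $1/2$.

Let $m$ give mass $1/(2n)$ to each object of $S\setminus\{x_0\}$, and the remaining mass to $x_0$. Let $U_u$ be the number of objects of $S_u$ which are absent from a sample.

**Lemma 3.** *Let $\mathcal E,\mathcal E'$ be multinomial or Poissonian schemes. For each $u\in L$, let $\phi_u:\{0,\dots,b_u\}\to[0,H_u]$ be nondecreasing, with increments at most $1$. Put*

$$g_u=E_{\mathcal E}\,\phi_u(U_u)-E_{\mathcal E'}\,\phi_u(U_u).$$

*Then*

$$\sum_{u\in L}g_u\le D(\mathcal E,\mathcal E')\Big(|R|+2\sum_{u\in L}H_u\Big). \tag{8}$$

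Let a transformation have error at most $\varepsilon$ for every concept. Let $Q(u,x)$ be the event that $x$ is absent from the input, $x$ is present in the output, and all output labels agree with $u$.

Suppose $u$ is the true pattern. When the output agrees with $u$, the decrease of $\phi_u(U_u)$ from input to output is at most the number of $x\in S_u$ for which $Q(u,x)$ occurs. The output contradicts $u$ with probability at most $\varepsilon$. Also, the mean of $\phi_u(U_u)$ at the output is within $\varepsilon H_u$ of its mean under $\mathcal E'$. Therefore

$$g_u\le2\varepsilon H_u+\sum_{x\in S_u}\Pr\nolimits_uQ(u,x). \tag{9}$$

An input from which $x$ is absent has the same probability under $u$ and under $v=u^x$. Hence $\Pr_uQ(u,x)=\Pr_vQ(v^x,x)$.

Fix $v\in R$. On $Q(v^x,x)$, the output contradicts $v$ at $x$ and nowhere else. These events are therefore disjoint for different $x$, and their total probability under $v$ is at most $\varepsilon$. Summing (9) over $u$ proves (8). ∎

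### 4.1. Boolean case: change of scheme

Take $\mathcal E=\mathcal P_n$ and $\mathcal E'=\mathcal M_n$. Fix $u\in L$ and omit it from the notation. Under $\mathcal P_n$, the variable $U$ has the law $\mathrm{Bin}(b,\theta)$ with $\theta=e^{-1/2}$. Put

$$w=b^{-1/2},\qquad Z=\frac{(1+w)^U}{(1+\theta w)^b}.$$

Then $E_{\mathcal P}Z=1$. Jensen's inequality gives $Z\le(1+w)^{U-b\theta}$, so Hoeffding's lemma gives $E_{\mathcal P}Z^4\le e^2$.

Under $\mathcal M_n$, any $j$ given objects of $S_u$ are all absent with probability

$$\Big(1-\frac j{2n}\Big)^n\le\theta^je^{-j^2/(8n)}.$$

Expanding $(1+w)^U$ over the subsets of absent objects, we find

$$E_{\mathcal M}Z\le E\,e^{-J^2/(8n)},\qquad J\sim\mathrm{Bin}\Big(b,\frac{\theta w}{1+\theta w}\Big).$$

The mean $\mu$ of $J$ is at least $\sqrt b/3$, so $EJ^2\le\mu^2+\mu\le4\mu^2$. By the Paley–Zygmund inequality, $J\ge\sqrt b/6$ with probability at least $1/16$. As $b\le n$,

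$$E_{\mathcal P}Z-E_{\mathcal M}Z\ge\frac{1-e^{-b/(288n)}}{16}\ge\frac b{4800\,n}. \tag{10}$$

It remains to truncate $Z$. Given the number of examples in $S_u$, the law of $U$ is the same in both schemes. That number has the law $\mathrm{Bin}(n,b/(2n))$ or $\mathrm{Poi}(b/2)$. Lemma 1, the Cauchy–Schwarz inequality and $(Z-K)_+\le Z^2/K$ give

$$\big|E_{\mathcal P}(Z-K)_+-E_{\mathcal M}(Z-K)_+\big|\le\frac bn\cdot\frac eK. \tag{11}$$

Take $K=30000$ and $\phi(U)=\sqrt b\,\min(Z,K)/K$. This function is nondecreasing, its increments are at most $\sqrt b\,w=1$, and its values lie in $[0,\sqrt b]$. By (10) and (11), $g\ge cb^{3/2}/n$. Lemma 3 now gives

$$D(\mathcal P_n,\mathcal M_n)\ge\frac cn\cdot\frac{\sum_{u\in L}b_u^{3/2}}{|R|+2\sum_{u\in L}b_u^{1/2}}\ge\frac c6\cdot\frac{B_n}n.$$

Together with (6), this proves our main result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every class $\mathcal F$ of at least three Boolean concepts and every $n\ge1$,*

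$$c\,\frac{B_n}n\le\Delta_n(\mathcal F)\le C\,\frac{B_n}n.$$

To compare $B_n$ with familiar parameters, let $d$ be the VC dimension. Let $s$ be the star number of Hanneke and Yang [8], that is, the supremum of the degrees in all one-inclusion graphs of the class. Put $d_n=\min(d,n)$ and $s_n=\min(s,n)$.

Suppose that, on at most $n$ objects, every pattern of $L$ has $b\ge1$ neighbours in $R$ and every pattern of $R$ has $j$ neighbours in $L$. Then $|R|=|L|b/j$, and

$$A_n\ge\tfrac12\min(j,\sqrt b),\qquad B_n\ge\tfrac12\sqrt b\,\min(j,\sqrt b). \tag{12}$$

A shattered set gives $b=j=d_n$. A star gives $b=s_n$ and $j=1$.

In the other direction, any set $V$ of patterns spans at most $d|V|$ edges [9]. Hence $\sum_{u\in L}\deg_R(u)\le2d(|R|+|L|)$. Patterns of degree zero may be omitted from $L$, and all degrees are at most $s_n$. Consequently,

$$A_n\le\min(2d,\sqrt{s_n}),\qquad\tfrac12\max(d_n,\sqrt{s_n})\le B_n\le\min(2d\sqrt{s_n},\,s_n). \tag{13}$$

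In particular, $\Delta_n(\mathcal F)\ge c$ for $n\le d$, and always $\Delta_n(\mathcal F)\le Cd/\sqrt n$. For a fixed class, only three rates are possible.

**Corollary 1.** *Let $\mathcal F$ be a class of at least three Boolean concepts. Up to constants depending on $\mathcal F$, the order of $\Delta_n(\mathcal F)$ is*

$$\begin{cases}1/n&\text{if }s<\infty,\\ 1/\sqrt n&\text{if }s=\infty\text{ and }d<\infty,\\ 1&\text{if }d=\infty.\end{cases}$$

### 4.2. Boolean case: additional examples

Now take $\mathcal E=\mathcal P_n$ and $\mathcal E'=\mathcal P_{n+r}$, with the configuration chosen for $A_n$. The probability that a given object of $S_u$ is absent falls from $\theta$ to $\theta'=\theta e^{-r/(2n)}$. Put $\sigma=\theta-\theta'$, so that $\sigma\ge\frac15\min(1,r/n)$.

Let $\phi$ be the projection onto the interval $I=[\theta'b-2\sqrt b,\ \theta b+2\sqrt b]$, minus the left endpoint of $I$. Then we may take $H=\sigma b+4\sqrt b$. For $\theta'\le y\le\theta$ and $\widetilde U\sim\mathrm{Bin}(b-1,y)$, Chebyshev's inequality shows that $[\widetilde U,\widetilde U+1]\subset I$ with probability at least $3/4$. Thus

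$$\frac d{dy}E\,\phi(\mathrm{Bin}(b,y))=b\,E[\phi(\widetilde U+1)-\phi(\widetilde U)]\ge\frac{3b}4,$$

and $g\ge3\sigma b/4$. By Lemma 3,

$$D(\mathcal P_n,\mathcal P_{n+r})\ge\frac{\frac34\sigma\sum b_u}{|R|+8\sum\sqrt{b_u}+2\sigma\sum b_u}\ge c\min\Big(1,\frac{rA_n}n\Big). \tag{14}$$

We transfer this to multinomial sampling. By setting examples aside, $D(\mathcal M_j,\mathcal M_{j+r})\le D(\mathcal M_n,\mathcal M_{n+r})$ for $j\ge n$. A sample from $\mathcal P_{2n}$ has fewer than $n$ examples with probability at most $e^{-n/4}$. Adding a $\mathrm{Poi}(r)$ number of examples takes at most two steps of size $r$ on average. Hence

$$D(\mathcal P_{2n},\mathcal P_{2n+r})\le e^{-n/4}+2D(\mathcal M_n,\mathcal M_{n+r}).$$

Since $A_{2n}\ge A_n\ge1/2$, the lower bound in (14) carries over, with a smaller constant, when $n$ exceeds an absolute constant. For the remaining $n$, take two concepts which agree at $x_0$ and differ at $x_1$, with $m$ uniform on these objects. One more example reduces the Bayes error of identification by $2^{-n-2}$, which suffices.

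For the upper bound when $\sqrt n\le r\le n$, pass from $\mathcal M_n$ through $\mathcal P_n$ and $\mathcal P_{n+r}$ to $\mathcal M_{n+r}$. Use (6), (7) and $B_n\le\sqrt nA_n\le rA_n$. When $r>n$, the trivial bound $1$ suffices. We have proved the following.

**Theorem 2.** *For every class of at least three Boolean concepts and all integers $n,r\ge1$,*

$$\sup_mD(\mathcal P_n,\mathcal P_{n+r})\asymp\min\Big(1,\frac{rA_n}n\Big).$$

*For $\sup_mD(\mathcal M_n,\mathcal M_{n+r})$, the same lower bound holds for all $r$, and the same upper bound holds for $r\ge\sqrt n$.*

Some restriction in the last statement is necessary. We always have $A_n/n\le n^{-1/2}$, whereas one additional example of a parity has constant deficiency when $n$ is below the number of features [5].

### 4.3. Probabilistic case

We now allow arbitrary values in $[0,1]$. Objects $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are levels $y_i$ such that, for every choice of signs $\sigma_i$, some $p\in\mathcal F$ satisfies $\sigma_i(p(x_i)-y_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_\gamma(\mathcal F)$ be the largest such $d$. We shall compare both properties in Definition 3 with the condition

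$$\mathrm{fat}_\gamma(\mathcal F_t)\ \text{is bounded by a polynomial in }t\text{ and }1/\gamma. \tag{15}$$

Its connection with learnability is due to Kearns and Schapire [10] and Alon et al. [1]. We include that part because we need its quantitative form.

*Sufficiency of (15).* We use the covering theorem of [1]. For $0<\gamma<1$, a class on a finite $\Omega$ has a subset $\mathcal G$ which is $\gamma$-dense in the maximum norm and satisfies

$$\log|\mathcal G|\le C\big(1+\mathrm{fat}_{\gamma/8}(\mathcal F)\big)\log^2(2|\Omega|/\gamma). \tag{16}$$

Let $\gamma\le1/30$. We select from $\mathcal G$ by pairwise tests, in the manner of [6]. For $f,g\in\mathcal G$ let $\Lambda(f,g)=\{x:|f(x)-g(x)|>4\gamma\}$. From $\ell$ examples form

$$T(f,g)=\sum_{i:\,x_i\in\Lambda(f,g)}\operatorname{sign}\big(f(x_i)-g(x_i)\big)\Big(h_i-\frac{f(x_i)+g(x_i)}2\Big).$$

Choose $q\in\mathcal G$ minimizing $\max_fT(f,q)$.

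Let $g\in\mathcal G$ be within $\gamma$ of $p$. Given its object, each term of $T(f,g)$ has mean at most $-\gamma$ and a range of length $1$. Hoeffding's lemma and $e^{-2\gamma^2}\le1-\gamma^2$ give

$$E\exp\big\{4\gamma T(f,g)+\ell\gamma^2m(\Lambda(f,g))\big\}\le1.$$

The maximum $\xi$ of the exponent over $f$ therefore has mean at most $\log|\mathcal G|$. The choice of $q$ gives $4\gamma T(g,q)\le\xi$. Since $T$ is antisymmetric, $\ell\gamma^2m(\Lambda(q,g))\le2\xi$. With $\delta=5\gamma$, we obtain

$$E\,m\{x:|q(x)-p(x)|>\delta\}\le\frac{2\log|\mathcal G|}{\ell\gamma^2}. \tag{17}$$

By Markov's inequality, (15)–(17) imply learnability.

Next, round the values of $q$ below $2\delta$ to $0$, and those above $1-2\delta$ to $1$. Call the result $\tilde q$. Where $|q-p|\le\delta$, the $\chi^2$ divergence of the label law $\tilde q(x)$ with respect to $p(x)$ is at most $6\delta$. Indeed, after rounding to $0$ it equals $p/(1-p)$ with $p<3\delta$, and rounding to $1$ is symmetric. Without rounding it is at most $\delta^2/(\delta(1-\delta))$.

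Let $n\ge4$ and $\ell=\lfloor n/4\rfloor$. Following [12] and [4], train on $\ell$ examples, generate one example from $\tilde q$, and insert it at a random position among $\ell$ other examples.

For the analysis, replace $\tilde q$ by $p$ on the exceptional set in (17). This costs at most the mass of that set. The likelihood ratio of the resulting $\ell+1$ examples to genuine ones is then an average of $\ell+1$ independent variables with mean $1$ and variance at most $6\delta$. Hence, for every $j\ge n/2$,

$$D(\mathcal M_j,\mathcal M_{j+1})\le\frac{2\log|\mathcal G|}{\ell\gamma^2}+\sqrt{\frac{6\delta}n}.$$

For $N\sim\mathrm{Poi}(n)$ we have $E|N-n|\le\sqrt n$ and $\Pr(N<n/2)\le4/n$. Adding or discarding examples as needed gives

$$\Delta_n(\mathcal F)\le\frac{C\log|\mathcal G|}{\gamma^2\sqrt n}+\sqrt{30\gamma}+\frac4n.$$

With $\gamma$ a small multiple of $\varepsilon^2$, this shows that (15) implies polynomial equivalence.

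*Necessity of (15).* The main step holds for each $m$ separately.

**Lemma 4.** *For any class of probabilistic concepts, any $m$ and any finitely supported prior, the Bayes risk $\rho$ for the loss $\sum_xm(x)(q(x)-p(x))^2$, with $3n$ examples, satisfies*

$$\rho^2\le C\big(\Delta_n(\mathcal F,m)+1/n\big).$$

Assume $\rho>0$. Put $w=\lceil17\sqrt n/\rho\rceil$ and $k=\lceil16w^2/n\rceil$, so that $k\le C/\rho^2$. If $k>n/20$, the claim follows. We therefore suppose $k\le n/20$, which implies $w\le n$.

For a prior $\pi$, let $\iota_j$ be the logarithm of the ratio of posterior to prior probability of the true concept after $j$ examples. Put $\mu_j(p)=E_p\,\iota_j$ and $I_j=\sum_p\pi(p)\mu_j(p)$. The increment $I_{j+1}-I_j$ is the mean Kullback–Leibler divergence of the true label law from its posterior prediction. Pinsker's inequality gives $I_{2n+w}-I_{2n}\ge2w\rho$.

Replace $\pi$ by a prior maximizing $I_{2n+w}-I_{2n}$ on the same finite set, keeping the number $\rho$. On the support of $\pi$, the partial derivative of $I_j$ with respect to $\pi(p)$ is $\mu_j(p)-1$. The Lagrange condition makes $\mu_{2n+w}-\mu_{2n}$ constant there, so

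$$\mu_{2n+w}(p)-\mu_{2n}(p)\ge2w\rho\ge30\sqrt n+3. \tag{18}$$

Deleting one example changes $\iota_j$ by $\log a-\log a'$. Here $a$ is the true probability of its label, and $a'$ is the probability predicted from the other examples. The square of the change is at most $\log^2a+\log^2a'$.

There are two labels, and $y\log^2y\le4/e^2$ on $[0,1]$. Under the joint law of concept and sample, each of the two terms therefore has mean at most $8/e^2$. The Efron–Stein inequality [7] gives $E_\pi\operatorname{Var}_p(\iota_j)\le9n$ for $j\le3n$. Hence

$$\Pr\big(|\iota_j-\mu_j(p)|>15\sqrt n\big)\le1/25. \tag{19}$$

Consider the following decision problem. We announce a probability vector $\nu$ on the support of $\pi$, and win if

$$\log\frac{\nu(p)}{\pi(p)}\ge\mu_{2n}(p)+15\sqrt n+3.$$

Let $V(j)$ be the best probability of winning with $j$ examples. It is nondecreasing in $j$. Announcing the posterior gives $V(2n+w)\ge0.9$, by (18) and (19). For any rule, the ratio of $\nu(p)$ to the posterior probability of $p$ has mean at most $1$. Thus $V(2n)\le1/25+e^{-3}<0.1$.

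For $j\ge n$, we can convert $n$ of the $j$ examples to a Poissonian sample. With $N\sim\mathrm{Poi}(n)$, this gives

$$E\,V(j+N-n)\le V(j)+\Delta_n(\mathcal F,m). \tag{20}$$

Run a random walk from $2n$ for $k$ steps, with increments distributed as $N-n$, and stop it if it falls below $n$. By Kolmogorov's inequality it is stopped with probability at most $k/n\le0.05$.

A Poisson law with integer mean $\lambda$ has median $\lambda$ and atoms of size at most $0.4/\sqrt\lambda$. Since $kn\ge16w^2$, the unstopped walk ends at $2n+w$ or above with probability at least $0.4$. Iterating (20), we get

$$0.9\,(0.4-0.05)\le0.1+k\,\Delta_n(\mathcal F,m).$$

So $\Delta_n(\mathcal F,m)\ge1/(5k)$, which proves the lemma. ∎

Now suppose $d$ objects are $\gamma$-shattered. Take $m$ uniform on them, and the prior uniform on $2^d$ concepts realizing the sign choices. If the Bayes quadratic risk with $j$ examples is at most $\gamma^2/4$, comparing the estimate with the levels $y_i$ recovers the signs with average error probability at most $1/4$. By Fano's inequality for independent bits, the sample contains at least $d/6$ bits about them. Each example supplies at most one bit, so $d\le6j$.

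Learnability gives this risk with $j$ polynomial in $t$ and $1/\gamma$, on taking $\delta^2=\varepsilon=\alpha=\gamma^2/12$. By Lemma 4, polynomial equivalence gives it as well. Thus either property implies (15), and we arrive at the last theorem.

**Theorem 3.** *Let $\mathcal F_t$ be arbitrary nonempty classes of probabilistic concepts on $\{0,1\}^t$. The multinomial and Poissonian schemes are polynomially equivalent for this family if and only if the family is learnable from polynomially many examples.*

## 5. Examples of application

We finish by evaluating the distance for three families.

**Example 1.** A diagnosis is determined by a profile of symptoms. There are $k$ possible profiles, of which at most $d$ are positive, where $2\le d\le k\le\infty$. The VC dimension is $d$ and the star number is $k$.

Put $k_n=\min(k,n)$ and $j=\min(d,\lceil k_n/2\rceil)$. On $k_n$ profiles, let $L$ and $R$ consist of the patterns with $j-1$ and $j$ positive values. Then (12) applies with $b=k_n-j+1$. Together with (13), it gives

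$$A_n\asymp\min(d,\sqrt{k_n}),\qquad\Delta_n(\mathcal F)\asymp\frac{\min(d\sqrt{k_n},\,k_n)}n.$$

The distance falls below a small fixed constant at a sample size of order $\min(k,d^2)$. Every order between $d$ and $d^2$ therefore occurs. The case $k=d$ is the table of [2] with $d$ unknown deterministic entries, and there the distance has the order $\min(1,d/n)$.

Even $d$ and $s$ together do not determine the distance. Take all subsets of $d$ fixed objects, together with the singletons of infinitely many other objects. This class has VC dimension $d$ and infinite star number, as does the case $k=\infty$ above. Every nonzero pattern has degree at most $d$, and the zero pattern contributes at most $\sqrt n\,|R|$ to the numerator of $B_n$. By this and (13), $B_n\asymp d+\sqrt n$ for $n\ge d$, instead of $\min(n,d\sqrt n)$.

**Example 2.** An alarm sounds when a linear combination of $t\ge2$ real measurements reaches a threshold. The concepts are the halfspaces of $\mathbb R^t$, and $d=t+1$.

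Take $n$ objects on the curve $(y,y^2,\dots,y^t)$. Any $j\le t/2$ of them are cut out by the inequality $\prod_{i\le j}(y-y_i)^2\le0$, which is affine in the coordinates. So the class contains the patterns with at most $\lfloor t/2\rfloor$ positive values. The computation of Example 1 gives

$$\Delta_n(\mathcal F)\asymp\min\Big(1,\frac t{\sqrt n}\Big).$$

**Example 3.** A system with $t$ components works when all components in an unknown subset work. The concepts are the monotone conjunctions on $\{0,1\}^t$, and $d\le t$.

Suppose $2\le t\le n\le2^{t/8}$. Put $a=\lceil\log_2n\rceil$, $j=\lfloor t/(4a)\rfloor$ and $\kappa=\lfloor n/(2j)\rfloor$. Form $2j$ disjoint blocks of $2a$ components, and mark $\kappa$ distinct subsets of size $a$ in each block. For each marked subset take the object in which precisely the other components of its block fail. This gives at most $n$ objects.

Consider conjunctions which require, in each block, either one marked subset or the whole block. Such a conjunction is positive exactly on the objects of its chosen marked subsets. Let $L$ and $R$ be the patterns with $j-1$ and $j$ chosen subsets. Then (12) applies with $b=(j+1)\kappa\ge n/4$, and

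$$c\min\Big(1,\frac t{\sqrt n\,\log n}\Big)\le\Delta_n(\mathcal F)\le C\,\frac t{\sqrt n}.$$

These examples call for some care in applications. If constant factors in the sample size are unimportant, the schemes may be exchanged freely, since $\mathcal P_{2n}$ almost always contains $\mathcal M_n$, and likewise with the roles reversed. At equal mean size this is no longer so. Halfspaces in $t$ dimensions can be learned to a fixed accuracy from a number of examples of order $t$. Yet, for the worst distribution of objects, the two schemes remain a constant distance apart until the sample size has the order $t^2$.

## References

[1] **Alon N., Ben-David S., Cesa-Bianchi N. and Haussler D.**, Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, **44** (4) (1997), 615–631.

[2] **Alvarez E., Benczúr A., Castillo E. and Sarabia J.M.**, The problem of learning concepts. A probabilistic view. *Annales Univ. Sci. Budapest., Sect. Comp.*, **13** (1992), 179–194.

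[3] **Axelrod B., Garg S., Sharan V. and Valiant G.**, Sample amplification: increasing dataset size even when learning is impossible. *Proceedings of the 37th International Conference on Machine Learning*, 2020.

[4] **Axelrod B., Garg S., Han Y., Sharan V. and Valiant G.**, On the statistical complexity of sample amplification. *Annals of Statistics*, **52** (6) (2024), 2767–2790.

[5] **Bansal N., Caro M.C. and Mahajan G.**, Cloning is as hard as learning for stabilizer states. arXiv:2604.15269, 2026.

[6] **Baraud Y., Birgé L. and Sart M.**, A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae*, **207** (2017), 425–517.

[7] **Boucheron S., Lugosi G. and Massart P.**, *Concentration Inequalities*, Oxford University Press, 2013.

[8] **Hanneke S. and Yang L.**, Minimax analysis of active learning. *Journal of Machine Learning Research*, **16** (2015), 3487–3602.

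[9] **Haussler D., Littlestone N. and Warmuth M.K.**, Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, **115** (2) (1994), 248–292.

[10] **Kearns M.J. and Schapire R.E.**, Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, **48** (3) (1994), 464–497.

[11] **Le Cam L.**, On the information contained in additional observations. *Annals of Statistics*, **2** (4) (1974), 630–649.

[12] **Low M.G. and Zhou H.H.**, A complement to Le Cam's theorem. *Annals of Statistics*, **35** (3) (2007), 1146–1165.

[13] **Mammen E.**, The statistical information contained in additional observations. *Annals of Statistics*, **14** (2) (1986), 665–678.

[14] **Nussbaum M.**, Asymptotic equivalence of density estimation and Gaussian white noise. *Annals of Statistics*, **24** (6) (1996), 2399–2430.

[15] **Ray K. and Schmidt-Hieber J.**, The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. *Mathematical Statistics and Learning*, **1** (2) (2018), 101–170.

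[16] **Rivest R.L. and Sloan R.**, Learning complicated concepts reliably and usefully. *Proceedings of AAAI-88*, 1988.

[17] **Zacharovas V. and Hwang H.-K.**, A Charlier–Parseval approach to Poisson approximation and its applications. *Lithuanian Mathematical Journal*, **50** (1) (2010), 88–119.
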